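# Which Opinion Games Can Be Learned from Random Meetings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the interactions for which a large network can reach approximate equilibrium when each agent hears at most one random friend per round. Agents choose among finitely many opinions, have private preferences, and pay $c(a,b)$ for holding opinion $a$ when they meet opinion $b$. We assume that no two rows and no two columns of $c$ differ by a constant.

For symmetric meeting probabilities we prove a dichotomy. If $c$ is supermodular, potential, zero-sum or aggregative, a smoothed Follow the Leader rule brings the expected Nash gap, averaged over agents and rounds, below $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ rounds on every network. The rule is tuned to $c$ and $\varepsilon$, and has average regret $O(\varepsilon)$. For every other rational $c$, computing an equilibrium to inverse-polynomial accuracy is PPAD-hard.

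For arbitrary meeting probabilities the same dichotomy holds with the supermodular class alone. There we also prove, with no complexity assumption, that outside this class no anonymous dynamics converges in time independent of the network size.

## 1 Introduction

In the model of Friedkin and Johnsen [FJ90], an agent balances a private belief against the opinions of her friends. Bindel, Kleinberg and Oren [BKO11] observed that its stable point is the Nash equilibrium of a game in which disagreement has quadratic cost. Later work replaced this cost by convex functions [BGM13] and by metrics on a finite set of opinions [CKO13].

Fotakis, Kandiros, Kontonis and Skoulakis [FKKS18] asked whether the equilibrium remains a credible prediction in networks so large that nobody can consult all her friends. In their game an agent hears one random friend per round. They proved that Follow the Leader (FTL) has no regret and converges to the equilibrium, with an error that depends on the number $n$ of agents only through a factor $\sqrt{\log n}$. They also showed that rules which use only the observed opinions cannot converge exponentially fast.

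### 1.1 Motivation and our setting

The analysis in [FKKS18] uses the fact that a quadratic cost makes best responses a linear contraction. Other costs are at least as plausible. Disagreement may stop growing beyond some distance, it may hurt the two parties differently, and people may want to differ from their friends.

*Question 1.* For which disagreement costs can no-regret agents reach equilibrium from random meetings, in a time that does not grow with the network?

We fix a set of opinions $K=\{1,\dots,k\}$ with $k\ge2$ and a cost matrix $c\in[0,1]^{K\times K}$. The network and the private preferences vary.

**Definition 1.** *An instance $(P,g)$ consists of private costs $g_i\in[0,1]^K$ for $n$ agents, and numbers $p_{ij}\ge0$ with $p_{ii}=0$ and $\sum_jp_{ij}\le1$. It is* mutual *if $p_{ij}=p_{ji}$ for all $i,j$. At round $t$:*

- *Agent $i$ draws an opinion $a_i$ from a mixed strategy $x_i(t)$.*
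- *Independently of everything else, she meets $j$ with probability $p_{ij}$, and nobody with the remaining probability.*
- *If she meets $j$, she learns $a_j$ and her loss vector is $\ell_i^t=g_i+c(\cdot,a_j)$. Otherwise $\ell_i^t=g_i$. She pays $\ell_i^t(a_i)$.*

We call $j$ a *friend* of $i$ if $p_{ij}>0$. Taking $c$ and $g_i$ quadratic gives the expected costs of [FKKS18] on a grid of opinions. Mutual instances correspond to undirected networks.

For a mixed profile $x$, define
$$C_i(x)=g_i+\sum_jp_{ij}\,c\,x_j,\qquad \mathrm{gap}_i(x)=\langle x_i,C_i(x)\rangle-\min_aC_i(x)(a),\qquad \mathrm{Gap}(x)=\frac1n\sum_i\mathrm{gap}_i(x).$$
The profile is an *$\varepsilon$-equilibrium* if $\mathrm{gap}_i(x)\le\varepsilon$ for every $i$.

*Question 2.* Is there a cost $c$ for which a fully informed planner can find approximate equilibria efficiently, while agents who learn from random meetings cannot?

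### 1.2 Contribution

We answer both questions for all matrices in which no two rows and no two columns differ by a constant. The classes below are defined in Section 2.

| Cost matrix | Mutual instances | All instances |
|---|---|---|
| supermodular | FTL, $\mathrm{poly}(1/\varepsilon)$ rounds | FTL, $\mathrm{poly}(1/\varepsilon)$ rounds |
| potential, zero-sum or aggregative, but not supermodular | FTL, $\mathrm{poly}(1/\varepsilon)$ rounds | PPAD-hard |
| any other | PPAD-hard | PPAD-hard |

The positive entries bound the expected Gap of a smoothed FTL rule, averaged over rounds. The negative entries concern rational $c$ and inverse-polynomial accuracy.

Each of the four classes has its own convergence theory in the literature. Our main result is that, in this setting, the list is complete. Unless PPAD has randomized polynomial-time algorithms, there is no fifth class and the answer to Question 2 is no. For the last column we also prove an unconditional lower bound against anonymous dynamics.

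### 1.3 Related Work

Fictitious play converges in two-player zero-sum games [Rob51] and in potential games [MS96]; see [EV20] for networks. In supermodular games, best responses started at the lowest profile increase to an equilibrium [Top79, MR90]. Hofbauer and Sandholm [HS02] treat smooth fictitious play in these three classes, and Benaïm and Faure [BF12] complete the supermodular case. Monotone responses to a linear aggregate admit a substitute for a potential [DHZ06, Kuk05], related to the energy of [Hop84]. Our upper bound takes its Lyapunov functions and its monotonicity argument from these works. It adds the control of sampling errors uniformly in $n$.

Equilibria of polymatrix games are PPAD-hard even with two actions [Rub18, DFHM22]. Cai and Daskalakis [CD11] prove hardness for networks that mix coordination and zero-sum edges, and for networks of strictly competitive games. These reductions choose the game on each edge. Here one prescribed matrix is played on every edge. Papadimitriou and Peng [PP21] prove hardness for a particular interaction, public goods on directed networks. For rank-one matrices our proof uses the recent hardness of quadratic min-max problems [BCCH26].

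In form, our theorem is a dichotomy in the style of Schaefer [Sch78]. The closest results of this kind concern minimizing a single objective with arbitrary unary terms [DJKK08, KZ13]. From [KZ13] we borrow the idea of studying a graph on pairs of labels. We know of no earlier classification of this kind for mixed equilibria. The unconditional lower bound adapts the parity construction of Simon and Tomkowicz [ST18]. The complementary question, in which a coordination game is fixed and the geometry of the network varies, is studied in [HRT26].

## 2 Our Results and Techniques

Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$.

**Definition 2.** *A* switch *is an ordered pair of distinct opinions. For $e=(a,a')$ and $f=(b,b')$ let $\bar e=(a',a)$ and*
$$M(e,f)=\big[c(a,b')-c(a',b')\big]-\big[c(a,b)-c(a',b)\big].$$
*The matrix $c$ is* nondegenerate *if no two rows and no two columns differ by a constant vector.*

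Thus $M(e,f)$ measures how much more attractive the switch $e$ becomes when a friend makes the switch $f$. Reversing either switch changes its sign, and $|M(e,f)|\le2$.

**Definition 3.** *The matrix $c$ is* supermodular *if $K$ has a total order such that $M(e,f)\ge0$ for all upward switches $e,f$. The other classes require a decomposition $c(a,b)=S(a,b)+\alpha(a)+\beta(b)$. We call $c$*

- potential, *if $S$ can be taken symmetric;*
- zero-sum, *if $S$ can be taken antisymmetric;*
- rank-one, *if we can take $S(a,b)=u(a)v(b)$;*
- aggregative, *if it is rank-one with $(u(a)-u(b))(v(a)-v(b))>0$ for all $a\ne b$.*

Our rule is FTL with a fading memory and a logit choice. For $y\in\mathbb R^K$, let $L(y)$ be the distribution proportional to $e^{-y(a)/\tau}$. Let $\pi$ be the vector with $\pi(a)=a$. Given an integer $m\ge2$, set $\tau=1/m$ and $T=m^{12}$.

If $c$ is supermodular, number the opinions in a witnessing order and set $\eta=m^{-11}$ and $\theta=m^{-13}$. Otherwise set $\eta=m^{-8}$ and $\theta=0$.

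> **Algorithm 1** Smoothed FTL dynamics
>
> 1. Each agent $i$ starts with the memory $Y_i(0)=g_i+\pi$.
> 2. At round $t\ge0$ she plays $x_i(t)=L\big(Y_i(t)-\theta t\,\pi\big)$.
> 3. She observes $\ell_i^t$ and sets $Y_i(t+1)=(1-\eta)Y_i(t)+\eta\,\ell_i^t$.

An agent uses neither $n$, nor $P$, nor the identities of the friends she meets. We have not optimized the exponents.

**Theorem 1.** *Suppose that $c$ is supermodular and the instance is arbitrary, or that $c$ is potential, zero-sum or aggregative and the instance is mutual. Then Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbf E\big[\mathrm{Gap}(x(t))\big]=O(1/m).$$

The bound concerns the strategies actually played, not their time averages. The rule also protects an agent whatever the others do.

**Theorem 2.** *For every sequence of meetings and opinions, an agent who follows Algorithm 1 has*
$$\sum_{t<T}\langle x_i(t),\ell_i^t\rangle\le\min_a\sum_{t<T}\ell_i^t(a)+O(T/m).$$

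Our main theorem is the converse of Theorem 1. Let $\mathrm{Nash}(c)$ be the problem of finding an $\varepsilon$-equilibrium, given an instance and $1/\varepsilon$ in unary.

**Theorem 3.** *Let $c$ be rational, nondegenerate and not supermodular. Then $\mathrm{Nash}(c)$ is PPAD-hard. If $c$ is also not potential, zero-sum or aggregative, then $\mathrm{Nash}(c)$ is PPAD-hard on mutual instances.*

**Corollary 1.** *Assume that PPAD-complete problems have no randomized polynomial-time algorithm, and let $c$ be rational and nondegenerate. Consider either all instances or the mutual ones. Then $\mathrm{Nash}(c)$ has a randomized polynomial-time algorithm on that family if and only if Algorithm 1 satisfies the bound of Theorem 1 on it.*

*Proof.* Suppose that the bound holds. Simulate the dynamics with $m$ a large multiple of $n/\varepsilon$ and output the profile of a random round. By Markov's inequality it is an $\varepsilon$-equilibrium with probability at least $2/3$. Conversely, if an algorithm exists, Theorem 3 places $c$ in a class covered by Theorem 1. ∎

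The difficulty in Theorem 3 is that in a mutual instance every influence comes with a reaction, whose size is dictated by $c$. We compare influence and reaction along closed walks of switches. If their magnitudes differ on some walk, repeating that walk makes the reaction negligible. If they differ only in sign, we try to cancel the reaction with a second walk. When both methods fail, a rigidity argument forces $c$ to be potential, zero-sum or rank-one.

For general instances we can also dispense with complexity assumptions.

**Definition 4.** *A dynamics is* anonymous *if all agents compute $x_i(t)$ by the same measurable function of $t$, their private cost, their own history, a private random seed and a shared random seed.*

This includes Algorithm 1. It is the randomized analogue of the opinion dependent rules of [FKKS18].

**Theorem 4.** *Let $c$ be nondegenerate and not supermodular. There is $\varepsilon_0>0$ with the following property. For every anonymous dynamics and every $T\ge1$, some instance with $2^{O(T)}$ agents has $\frac1T\sum_{t<T}\mathbf E[\mathrm{Gap}(x(t))]\ge\varepsilon_0$.*

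For the usual distance-based costs, the dividing line on general instances is convexity. The following is proved in Appendix A.

**Proposition 1.** *Let $c(a,b)=h(|a-b|)$, with $h$ nondecreasing and $h(1)>h(0)$. Then $c$ is nondegenerate and potential. It is supermodular if and only if $h$ is convex on $\{0,\dots,k-1\}$.*

## 3 The Convergence Rate of Smoothed FTL Dynamics

An agent nearly best-responds to her memory. So it is enough to show that her memory predicts her current costs, and this holds when the dynamics moves slowly.

Write $\|y\|=\max_ay(a)-\min_ay(a)$. Let $R(x)=\sum_ax(a)\ln x(a)$ and $\mu(y)=-\tau\ln\sum_ae^{-y(a)/\tau}$. We use the following standard facts, valid for all distributions $x$ and vectors $y,y'$:
$$\langle x,y\rangle+\tau R(x)-\mu(y)=\tau\,\mathrm{KL}(x\,\|\,L(y))\ge\tfrac\tau2\|x-L(y)\|_1^2,\tag{1}$$
$$\|L(y)-L(y')\|_1\le\frac{\|y-y'\|}{\tau},\qquad \big|\mu(y')-\mu(y)-\langle L(y),y'-y\rangle\big|\le\frac{\|y'-y\|^2}{\tau},\tag{2}$$
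$$\langle L(y),y\rangle\le\min_ay(a)+\tau\ln k.\tag{3}$$

Put $\tilde Y_i(t)=Y_i(t)-\theta t\pi$. By (3),
$$\mathrm{gap}_i(x(t))\le\tau\ln k+\|C_i(x(t))-\tilde Y_i(t)\|.\tag{4}$$

To separate the sampling error, let $Z_i(0)=Y_i(0)$ and $Z_i(t+1)=(1-\eta)Z_i(t)+\eta C_i(x(t))$. Each coordinate of $N_i(t)=Y_i(t)-Z_i(t)$ is a sum of martingale differences bounded by $\eta(1-\eta)^{t-1-r}$, for $r<t$. The squares of these bounds sum to at most $\eta$. Azuma's inequality gives
$$\mathbf P\big[\|N_i(t)\|>\gamma\big]\le2k\,e^{-\gamma^2/(8\eta)},\qquad \mathbf E\|N_i(t)\|=O(\sqrt\eta).\tag{5}$$

We write $\operatorname{avg}$ for the expectation averaged over all agents $i$ and rounds $t<T$. Theorem 1 follows from (4) and the next two lemmas.

**Lemma 1.** *Let $c$ be potential, zero-sum or aggregative, and let the instance be mutual. With $\eta=m^{-8}$ and $\theta=0$, we have $\operatorname{avg}\|C_i(x(t))-Y_i(t)\|=O(1/m)$.*

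*Proof.* Let $q_i(0)$ be uniform and let $q(t+1)=(1-\eta)q(t)+\eta x(t)$. Since $C_i$ is affine,
$$\xi_i(t):=Y_i(t)-C_i(q(t))=N_i(t)+(1-\eta)^t\big(Y_i(0)-C_i(q(0))\big).$$
Hence $\operatorname{avg}\|\xi_i\|=O(\sqrt\eta+1/(\eta T))=O(m^{-4})$.

Drop the index $t$ and write $q^+=q(t+1)$. In each class we find functions $V_i(q)\ge0$ and $\Phi(q)$, with $|\Phi|=O(n)$, such that
$$\Phi(q^+)\le\Phi(q)-\eta\sum_iV_i+O\Big(\frac\eta\tau\sum_i(\|\xi_i\|+\eta)\Big),\tag{6}$$
$$\|c(x_i-q_i)\|=O\big(\sqrt{V_i/\tau}+\|\xi_i\|/\tau\big).\tag{7}$$
These suffice. Summing (6) over $t$ gives $\operatorname{avg}V_i=O(m^{-3})$. By (7) and Jensen's inequality, $\operatorname{avg}\|c(x_i-q_i)\|=O(1/m)$. Finally,
$$\|C_i(x)-Y_i\|\le\sum_jp_{ij}\|c(x_j-q_j)\|+\|\xi_i\|,$$
and the columns of $P$ sum to at most 1.

Use the decomposition of Definition 3. Let $h_i=g_i+(\sum_jp_{ij})\alpha$ and $(\mathbf Sq)_i=\sum_jp_{ij}Sq_j$. The vector $\hat C_i=h_i+(\mathbf Sq)_i$ differs from $C_i(q)$ by a constant vector, so $x_i=L(\hat C_i+\xi_i)$.

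For potential and zero-sum costs take $V_i=\langle q_i,\hat C_i\rangle+\tau R(q_i)-\mu(\hat C_i)$. Then (7) follows from (1) and (2). Since $x_i$ minimizes $\langle\cdot,\hat C_i+\xi_i\rangle+\tau R(\cdot)$, comparison with $L(\hat C_i)$ gives
$$B_i:=\langle x_i-q_i,\hat C_i\rangle+\tau\big(R(x_i)-R(q_i)\big)\le-V_i+\|\xi_i\|.\tag{8}$$

*Potential costs.* The operator $\mathbf S$ is symmetric. Let
$$\Phi(q)=\tfrac12\langle q,\mathbf Sq\rangle+\sum_i\big(\langle h_i,q_i\rangle+\tau R(q_i)\big).$$
Convexity of $R$ gives $\Phi(q^+)\le\Phi(q)+\eta\sum_iB_i+O(\eta^2n)$, and (8) yields (6).

*Zero-sum costs.* Now $\langle y,\mathbf Sy\rangle=0$ for all $y$. Let
$$\Phi(q)=\sum_iV_i=\sum_i\big(\langle h_i,q_i\rangle+\tau R(q_i)-\mu(\hat C_i)\big).$$
By (2), the change of $-\sum_i\mu(\hat C_i)$ in one round is $-\eta\langle x,\mathbf S(x-q)\rangle$, up to the error allowed in (6). By antisymmetry this equals $\eta\langle x-q,\mathbf Sq\rangle$. Using convexity of $R$ again, $\Phi$ changes by at most $\eta\sum_iB_i$ plus that error. So (8) yields (6).

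*Aggregative costs.* Scale $u$ and $v$ so that $|v|\le1$. Let $z_i=\langle v,q_i\rangle$ and $y=Pz$, so that $\hat C_i=h_i+y_iu$. For $r\in[-1,1]$ let $\varphi_i(r)=\langle v,L(h_i+ru)\rangle$. Its derivative is $-\mathrm{Cov}(u,v)/\tau$, with the covariance taken under $L(h_i+ru)$. This is negative and of size $O(1/\tau)$.

Extend $\varphi_i$ continuously to $\mathbb R$ with slope $-1$, and let $H_i(z)=-\int_0^z\varphi_i^{-1}$. Then $H_i$ is $\Omega(\tau)$-strongly convex, and it is 3-Lipschitz on $[-1,1]$. The function $G_i(z)=y_iz+H_i(z)$ is minimized at $\varphi_i(y_i)$. Put
$$V_i=G_i(z_i)-G_i(\varphi_i(y_i)),\qquad \Phi=\tfrac12\langle z,Pz\rangle+\sum_iH_i(z_i).$$

By (2), $\hat z_i=\langle v,x_i\rangle$ is within $\|\xi_i\|/\tau$ of $\varphi_i(y_i)$. Since $\|c(x_i-q_i)\|=\|u\|\,|\hat z_i-z_i|$, strong convexity gives (7). Symmetry of $P$ and convexity of $H_i$ give
$$\Phi(q^+)\le\Phi(q)+\eta\sum_i\big(G_i(\hat z_i)-G_i(z_i)\big)+O(\eta^2n).$$
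This implies (6), because $G_i$ is 4-Lipschitz on $[-1,1]$. ∎

For supermodular costs we use monotonicity. The memories start with a preference for low opinions and then move upward. The small drift $\theta$ keeps the sampling error from reversing this movement.

**Lemma 2.** *If $c$ is supermodular, then $\operatorname{avg}\|C_i(x(t))-\tilde Y_i(t)\|=O(1/m)$ on every instance.*

*Proof.* Let $D(y)=\max\{0,\max_{a<k}(y(a)-y(a+1))\}$. This function is sublinear and vanishes exactly on nondecreasing vectors. We claim that
$$D\big(cL(y)-cL(y')\big)\le\frac k\tau D(y-y').\tag{9}$$
Let $y''=y'-D(y-y')\pi$. Then $y-y''$ is nondecreasing, and so is the likelihood ratio $L(y'')/L(y)$. Thus $L(y'')$ stochastically dominates $L(y)$. By supermodularity, $b\mapsto c(a,b)-c(a+1,b)$ is nondecreasing. Hence $D(cL(y)-cL(y''))=0$. Also $D(cL(y'')-cL(y'))\le\|L(y'')-L(y')\|_1$, and (2) gives (9).

We compare the process with itself $s=m^9$ rounds later, running it for $T+s$ rounds. Let
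$$d_t=\max_i\mathbf E\,D\big(Z_i(t)-Z_i(t+s)\big).$$
The vector $Z_i(0)-Z_i(s)$ is a nonnegative combination of the nondecreasing vectors $\pi-\sum_jp_{ij}cx_j(r)$. So $d_0=0$.

Next,
$$\tilde Y_j(t)-\tilde Y_j(t+s)=Z_j(t)-Z_j(t+s)+\big[N_j(t)-N_j(t+s)+\theta s\pi\big].$$
Since $\theta s=m^{-4}$, (5) shows that the bracket is nondecreasing except with probability $4ke^{-m^3/32}$. The left side of (9) never exceeds 2. Therefore
$$d_{t+1}\le(1+\eta k/\tau)\,d_t+8k\eta\,e^{-m^3/32}.$$
As $\eta T=m$, we get $d_t\le8km\,e^{km^2-m^3/32}=O(m^{-3})$ for $t\le T$.

Every vector satisfies $\|y\|\le y(k)-y(1)+2kD(y)$. Apply this to $y=Z_i(t)-Z_i(t+s)$. The terms $y(k)-y(1)$ telescope over $t$ to $O(s)$, so
$$\frac1T\sum_{t<T}\mathbf E\|Z_i(t+s)-Z_i(t)\|=O(s/T+m^{-3})=O(m^{-3}).\tag{10}$$

Let $\Delta_i(t)=C_i(x(t))-Z_i(t)$. Then $Z_i(t+s)-Z_i(t)=\eta\sum_{r=t}^{t+s-1}\Delta_i(r)$. During these rounds every $Z_j$ and $\tilde Y_j$ moves by $O(\eta s)=O(m^{-2})$. By (2), $\|\Delta_i(r)-\Delta_i(t)\|=O(1/m)$. Dividing (10) by $\eta s$ gives $\operatorname{avg}\|\Delta_i\|=O(1/m)$. The lemma follows from
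$$\|C_i(x(t))-\tilde Y_i(t)\|\le\|\Delta_i(t)\|+\|N_i(t)\|+k\theta T.\qquad ∎$$

## 4 Smoothed FTL Dynamics has no-regret

We prove Theorem 2 by the usual potential argument for exponential weights [CL06]. Fix an agent, omit her index, and fix an opinion $a$.

Let $\tilde\ell^t=\ell^t-\theta(t+1/\eta)\pi$. For $t<T$ it differs from $\ell^t$ by $O(1/m)$ in each coordinate. Moreover,
$$\tilde Y(t+1)-\tilde Y(t)=\eta\big(\tilde\ell^t-\tilde Y(t)\big).$$
The quantity $\Gamma_t=\mu(\tilde Y(t))-\tilde Y(t)(a)$ is $O(1)$ in absolute value. By (2) and then (3),
$$\begin{aligned}\langle x(t),\tilde\ell^t\rangle-\tilde\ell^t(a)&\le\frac{\Gamma_{t+1}-\Gamma_t}\eta+\langle x(t),\tilde Y(t)\rangle-\tilde Y(t)(a)+O(\eta/\tau)\\&\le\frac{\Gamma_{t+1}-\Gamma_t}\eta+O(1/m).\end{aligned}$$
Summing over $t<T$ and using $1/\eta\le T/m$ proves the theorem. ∎

## 5 Hardness for All Other Costs

In this section $c$ is nondegenerate. We first study the structure of $M$. We then use agents who are confined to two opinions to simulate linear interactions, and finally combine the two.

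### 5.1 Walks of switches

A *walk* is a sequence of switches $Q=(e_0,\dots,e_r)$. It is *closed* if $e_r=e_0$. Its *influence* and *reaction* are
$$\phi(Q)=\prod_{l=1}^rM(e_l,e_{l-1}),\qquad\psi(Q)=\prod_{l=1}^rM(e_{l-1},e_l).$$
Traversing a walk backwards exchanges $\phi$ and $\psi$.

**Lemma 3.** *For all switches $f,e$ there is a walk from $f$ to $e$ with $\phi\neq0$. If $c$ is not supermodular, then at every switch there is a closed walk with $\phi<0$.*

*Proof.* Let $e=(a,a')$ and $f=(b,b')$. The functions $U=c(\cdot,b')-c(\cdot,b)$ and $U'=c(a,\cdot)-c(a',\cdot)$ are nonconstant. Some pair of opinions is separated by both. Indeed, take a pair separated by $U$. If $U'$ is equal on it, take a third opinion where $U'$ is different; $U$ separates this opinion from one of the first two. For a pair $f'$ separated by both functions, $M(f',f)M(e,f')\ne0$.

Suppose that no closed walk at $e_0$ has $\phi<0$. Let $\mathcal U$ be the set of switches reached from $e_0$ by a walk with $\phi>0$. By the first part, $\mathcal U$ contains $e$ or $\bar e$ for every $e$. It cannot contain both. Otherwise there would be walks of both signs from $e_0$ to $e$, and returning to $e_0$ would give a negative closed walk.

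If $e,f\in\mathcal U$ then $M(e,f)\ge0$, since otherwise $\bar e\in\mathcal U$. Define $\omega(a)=\sum_{(b,b')\in\mathcal U}(c(a,b)-c(a,b'))$. For $e=(a,a')\in\mathcal U$,
$$\omega(a')-\omega(a)=\sum_{f\in\mathcal U}M(e,f)>0,$$
because some term is nonzero. So $\mathcal U$ is the set of upward switches of a total order, and $c$ is supermodular. ∎

**Lemma 4 (rigidity).** *Let $\sigma=\pm1$. Suppose that nonzero numbers $\lambda_e=\lambda_{\bar e}$ satisfy $\lambda_eM(e,f)=\sigma\lambda_fM(f,e)$ for all $e,f$. Then $c$ is rank-one, or else it is potential (if $\sigma=1$) or zero-sum (if $\sigma=-1$).*

*Proof.* By the definition of $M$, there are points $X_a$, for $a\in K$, such that the vector $(M((a,a'),f))_f$ equals $X_{a'}-X_a$. They are distinct by nondegeneracy. The vector $(\sigma\lambda_fM(f,(a,a')))_f$ is also a difference of points indexed by $a'$ and $a$. Hence for distinct $a,b,d$,
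$$\lambda_{ab}(X_b-X_a)+\lambda_{bd}(X_d-X_b)=\lambda_{ad}(X_d-X_a).$$
If $X_a,X_b,X_d$ are not collinear, this forces $\lambda_{ab}=\lambda_{bd}=\lambda_{ad}$.

Suppose that the points are not all collinear. For a collinear triple $a,b,d$, choose $d'$ with $X_{d'}$ off its line. Then $\lambda_{ab}=\lambda_{ad'}=\lambda_{ad}$. Thus $\lambda$ is constant and $M(e,f)=\sigma M(f,e)$. If the points are all collinear, then $M$ has rank one.

In both cases the conclusion follows from
$$c(a,b)=-M((1,a),(1,b))+c(a,1)+c(1,b)-c(1,1),$$
where the first term is read as 0 if $a=1$ or $b=1$. ∎

### 5.2 Simulating linear interactions

Given affine functions $F_i$ of $z\in[-1,1]^n$, say that $i$ is *$\delta$-stable* at $z$ if
$$F_i(z)>\delta\ \Rightarrow\ z_i=1\qquad\text{and}\qquad F_i(z)<-\delta\ \Rightarrow\ z_i=-1.$$
The problem Box asks for a point at which every $i$ is $\delta$-stable. Here $F(z)=b+Jz$, all entries lie in $[-1,1]$, and $1/\delta$ is given in unary. We use two known results.

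**Fact A** [Rub18, DFHM22]. *Box is PPAD-hard when $J$ has zero diagonal.*

This is the problem of finding a well-supported approximate equilibrium of a two-action polymatrix game.

**Fact B** [BCCH26]. *Box is PPAD-hard when $J_{ij}=d_iA_{ij}$, with $A$ symmetric and given signs $d_i=\pm1$.*

This is the problem of finding a stationary point, to inverse-polynomial accuracy, of a quadratic min-max problem on a cube. We need Fact B only for rank-one $c$.

A *typed network* assigns a switch $e_i$ and a bias $b_i$ to each agent, and a weight $w_{ij}\ge0$ to each ordered pair of distinct agents. It is mutual if $w$ is symmetric. Stability refers to the incentives
$$F_i(z)=b_i+\sum_jw_{ij}M(e_i,e_j)z_j.$$

**Lemma 5.** *Take a typed network, a positive $W\ge8\max_i(|b_i|+\sum_jw_{ij})$, and $0<\varepsilon<1/16$. There are an instance with $p_{ij}=w_{ij}/W$ and maps $x_i\mapsto z_i$ with the following property. If $i$ and her friends have gap at most $\varepsilon$ at $x$, then $i$ is $4W\sqrt\varepsilon$-stable at $z$.*

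*Proof.* Write $e_i=(a_i,a_i')$. Let $x^z_i$ put mass $(1+z_i)/2$ on $a_i'$ and the rest on $a_i$. Let $G_i(x)=C_i(x)(a_i)-C_i(x)(a_i')$. Choose $g_i(a_i)$ and $g_i(a_i')$ in $[0,1/8]$, one of them zero, so that $G_i(x^0)=b_i/(2W)$. Set $g_i=1$ elsewhere. Then $G_i(x^z)=F_i(z)/(2W)$.

Put $z_i=1$ if $x_i(a_i)\le\sqrt\varepsilon$. Failing that, put $z_i=-1$ if $x_i(a_i')\le\sqrt\varepsilon$. In the remaining case put $z_i=x_i(a_i')-x_i(a_i)$.

An opinion outside an agent's pair costs at least $7/8$ more than her best one. So an agent $j$ with gap at most $\varepsilon$ gives such opinions mass at most $2\varepsilon$, and $\|x_j-x_j^z\|_1\le6\sqrt\varepsilon$. Hence $|G_i(x)-G_i(x^z)|\le\sqrt\varepsilon$.

If $F_i(z)>4W\sqrt\varepsilon$, then $G_i(x)>\sqrt\varepsilon$, so $x_i(a_i)\le\sqrt\varepsilon$ and $z_i=1$. If $F_i(z)<-4W\sqrt\varepsilon$, then $x_i(a_i')\le\sqrt\varepsilon$ and $x_i(a_i)\ge1-3\sqrt\varepsilon>\sqrt\varepsilon$, so $z_i=-1$. ∎

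A *gadget* is a typed network with two terminals $i,j$ of bias zero. Its other agents are *inner*. A $2\times2$ matrix $H$ is *realizable on $(e,f)$* if for every $m$ there are a gadget with terminal types $e,f$ and a tolerance $\delta$ such that
$$\binom{F_i}{F_j}=H\binom{z_i}{z_j}+O(1/m)$$
whenever all inner agents are $\delta$-stable. The size, the weights, the absolute biases and $1/\delta$ must be polynomially bounded in $m$. For rational $c$, the construction must take polynomial time. When we work with mutual instances, gadgets must be mutual.

Realizable matrices are closed under nonnegative rational combinations: scale the gadgets and identify their terminals. We write $E_{11},E_{12},E_{21},E_{22}$ for the matrix units.

**Lemma 6.** *Fix finitely many realizable matrices. Suppose that the variables of a Box instance are given types, and that $J$ is given as a sum of at most $n^2$ blocks $tH$. Here $t\in[0,1]$, and $H$ is one of the fixed matrices, placed on two variables of the corresponding types. Such instances reduce in polynomial time to $\mathrm{Nash}(c)$.*

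*In particular, $\mathrm{Nash}(c)$ is PPAD-hard if $E_{21}$ and $-E_{21}$ are realizable on some $(e,e)$.*

*Proof.* Discard the blocks with $t<1/m$. Replace each remaining block by its gadget scaled by $t$, and give the variables their biases. When the inner agents are stable, the incentives of the variables are within $O(n^2/m)$ of $b+Jz$. Choose a polynomial $m$ that makes this at most $\delta/2$.

By Lemma 5, an $\varepsilon$-equilibrium for a suitable inverse-polynomial $\varepsilon$ makes every agent stable with tolerance below $\delta/2$ and below all gadget tolerances. Its restriction to the variables solves the Box instance. The last statement follows from Fact A. ∎

Both of our gadgets represent a number in unary, a device also used in [Rub18]. Let $\vartheta_s=2s/m-1$ for $s=1,\dots,m$. If $y,z_1,\dots,z_m\in[-1,1]$ and $z_s=\operatorname{sgn}(y-\vartheta_s)$ whenever $|y-\vartheta_s|\ge1/m$, then
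$$\frac1m\sum_sz_s=y+O(1/m).\tag{11}$$

**Lemma 7 (amplification).** *Let $c$ not be supermodular. Then $\pm E_{21}$ are realizable on every $(e,e)$, by acyclic gadgets in which the first terminal has no friends. If some closed walk $Q$ at $e$ has $|\phi(Q)|>|\psi(Q)|$, they are also realizable on $(e,e)$ by mutual gadgets.*

*Proof.* We begin with the mutual case. By Lemma 3, take a closed walk $Q'$ at $e$ with $\phi(Q')<0$. To realize $\sigma E_{21}$, use the walk that repeats $Q$ exactly $2N$ times, preceded by $Q'$ if $\sigma=-1$. Denote it by $(e_0,\dots,e_r)$, and put
$$\sigma_l=\operatorname{sgn}M(e_l,e_{l-1}),\qquad \rho_l=\left|\frac{M(e_{l-1},e_l)}{M(e_l,e_{l-1})}\right|.$$
Then $\prod_l\sigma_l=\sigma$. Fix a rational $\gamma>0$ so small that the product of the numbers $\rho_l+\gamma$ along one copy of $Q$ is below 1. Choose $N=O(\log m)$ with $N\ge1$ so that $\prod_{l=1}^r(\rho_l+\gamma)\le m^{-2}$. Define
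$$A_r=1,\qquad A_l=(\rho_{l+1}+\gamma)A_{l+1}\quad(2\le l<r),\qquad A_1=m(\rho_2+\gamma)A_2.$$
All these numbers lie between $m^{-O(1)}$ and $m^{O(1)}$.

A *wire with threshold $\vartheta$* is a path $i=v_0,v_1,\dots,v_r=j$ in which $v_l$ has type $e_l$. The edge $v_{l-1}v_l$ has weight $A_l/|M(e_l,e_{l-1})|$. Agent $v_1$ has bias $-\sigma_1A_1\vartheta$, and the other biases are zero.

Thus $v_{l-1}$ contributes $\sigma_lA_lz_{v_{l-1}}$ to the incentive of $v_l$. In return, $v_l$ contributes at most $\rho_lA_l$ in absolute value to the incentive of $v_{l-1}$. In particular $|F_i|\le\rho_1A_1\le1/m$ and $|F_j|\le1$.

Let the inner agents be stable with tolerance below $\gamma\min_lA_l$, and let $|z_i-\vartheta|\ge1/m$. At $v_1$, the term $\sigma_1A_1(z_i-\vartheta)$ exceeds the reaction in magnitude by at least $\gamma A_2$. Hence $z_{v_1}=\sigma_1\operatorname{sgn}(z_i-\vartheta)$. By induction, $z_{v_l}=\sigma_lz_{v_{l-1}}$ for $2\le l<r$, with margin $\gamma A_{l+1}$. Therefore $F_j=\sigma\operatorname{sgn}(z_i-\vartheta)$.

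Take $m$ parallel wires with thresholds $\vartheta_s$, each scaled by $1/m$. By (11), $F_j=\sigma z_i+O(1/m)$, while $|F_i|\le1/m$.

If the gadget need not be mutual, let $v_l$ have $v_{l-1}$ as her only friend on the wire. There is then no reaction. The same construction works with all $\rho_l$ replaced by 0, with $\gamma=1$, and with two or three copies of $Q'$ as the walk. ∎

**Lemma 8 (linear chains).** *The following are realizable on $(e,f)$ by mutual gadgets.*

1. *For every walk $Q$ from $e$ to $f$ with at least two steps, a matrix $\psi(Q)E_{12}+\phi(Q)E_{21}+sE_{11}+s'E_{22}$, for some $s,s'$. These are rational if $c$ is.*
2. *For every switch $f'$, the matrices $M(e,f')M(f',e)E_{11}$ and $M(f,f')M(f',f)E_{22}$.*

*Proof.* Let $Q=(e_0,\dots,e_r)$. Put $B_0=\{i\}$ and $B_r=\{j\}$. For $0<l<r$, let $B_l$ consist of $m$ agents of type $e_l$, the $s$-th having bias $-8\vartheta_s/m$. Join every member of $B_{l-1}$ to every member of $B_l$ with weight $1/(|B_{l-1}||B_l|)$.

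Let $\bar z_l$ be the mean of $z$ over $B_l$. The $s$-th member of an inner $B_l$ has incentive $\frac8m(y_l-\vartheta_s)$, where
$$y_l=\tfrac18\big(M(e_l,e_{l-1})\bar z_{l-1}+M(e_l,e_{l+1})\bar z_{l+1}\big)\in[-\tfrac12,\tfrac12].$$
With tolerance $m^{-2}$, (11) gives $\bar z_l=y_l+O(1/m)$.

This is a linear system for $\bar z_1,\dots,\bar z_{r-1}$ with matrix $I-\Theta$, where $\Theta_{l,l\pm1}=M(e_l,e_{l\pm1})/8$ and all other entries of $\Theta$ vanish. The absolute row sums of $\Theta$ are at most $1/2$. So $\det(I-\Theta)>0$, and the $\bar z_l$ are within $O(1/m)$ of the exact solution.

By Cramer's rule, the bottom-left and top-right entries of $(I-\Theta)^{-1}$ are
$$\frac{\prod_{l=2}^{r-1}\Theta_{l,l-1}}{\det(I-\Theta)}\qquad\text{and}\qquad\frac{\prod_{l=2}^{r-1}\Theta_{l-1,l}}{\det(I-\Theta)}.$$
We have $F_i=M(e_0,e_1)\bar z_1$ and $F_j=M(e_r,e_{r-1})\bar z_{r-1}$. Hence the gadget realizes a matrix with $H_{12}=\kappa\psi(Q)$ and $H_{21}=\kappa\phi(Q)$, where $\kappa=8^{1-r}/\det(I-\Theta)>0$. Rescaling proves part 1.

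For part 2, attach a single group of type $f'$ to one terminal only. If that terminal is $i$, the same computation gives $F_i=\frac18M(e,f')M(f',e)z_i+O(1/m)$ and $F_j=0$. ∎

### 5.3 Proof of Theorem 3

The first statement follows from Lemmas 6 and 7. For the second, let $c$ belong to none of the four classes.

**Case 1: some closed walk has $|\phi|\ne|\psi|$.** Traverse it in the direction in which $|\phi|>|\psi|$, and apply Lemmas 7 and 6.

From now on, $|\phi|=|\psi|$ on every closed walk. By Lemma 3, a step with $M(e,f)\ne0$ lies on a closed walk with $\phi\ne0$. Hence $M(f,e)\ne0$ too. The pairs with $M(e,f)\ne0$ therefore form a connected undirected graph on the switches, possibly with loops. Call an edge *aligned* if $M(e,f)M(f,e)>0$, and *opposed* otherwise.

**Case 2: some closed walk $Q$ has $\phi(Q)=-\psi(Q)\ne0$.** Since $\phi(Q)\psi(Q)<0$, some edge is opposed.

Suppose that all edges are opposed. Fix $e_0$, and let $\lambda_e=|\psi/\phi|$ along any walk in the graph from $e_0$ to $e$. This is well defined because $|\phi|=|\psi|$ on closed walks. It satisfies $\lambda_e=\lambda_{\bar e}$ and $\lambda_eM(e,f)=-\lambda_fM(f,e)$. By Lemma 4, $c$ is zero-sum or rank-one. The first is excluded. In the second, nondegeneracy makes $u$ and $v$ injective, so $M(e,e)\ne0$. This is an aligned loop, a contradiction.

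So both kinds of edge occur. By connectivity, some switch $e$ has an aligned edge $ef$ and an opposed edge $ef'$. We now work on $(e,e)$.

- Lemma 8(2) realizes $\pm E_{11}$ and $\pm E_{22}$. These cancel the diagonal terms in Lemma 8(1).
- The walks $(e,f,e)$ and $(e,f',e)$ then realize $\pm(E_{12}+E_{21})$.
- Extend $Q$ to a closed walk at $e$ by going to $Q$ and returning along the same path. This multiplies $\phi$ and $\psi$ by the same nonzero number. The two directions of this walk realize $\pm(E_{21}-E_{12})$.

Adding these realizes $\pm E_{21}$, and Lemma 6 applies.

**Case 3: every closed walk has $\phi=\psi$.** Now $\lambda_e=\psi/\phi$ along walks in the graph from $e_0$ is well defined, and $\lambda_eM(e,f)=\lambda_fM(f,e)$. Since $c$ is not potential, Lemma 4 shows that it is rank-one.

Write $u(e)=u(a')-u(a)$ for $e=(a,a')$, and similarly for $v$. Then $M(e,f)=-u(e)v(f)$, and no factor vanishes. If $u(e)v(e)$ were always positive, $c$ would be aggregative. If it were always negative, $c$ would be supermodular in the order given by $v$. Hence there are $e,f$ with
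$$M(e,e)>0>M(f,f),\qquad M(e,f)M(f,e)=M(e,e)M(f,f)<0.$$

By Lemma 8(2), diagonal terms of both signs are realizable at terminals of either type. Let $\lambda=-M(f,e)/M(e,f)>0$. Apply Lemma 8(1) to the two-step walks whose middle switch is $e$ or $f$, and cancel the diagonal terms. This realizes

- $\pm(E_{12}+E_{21})$ on $(e,e)$ and on $(f,f)$;
- $\pm(E_{12}-\lambda E_{21})$ on $(e,f)$.

Take a Box instance from Fact B. Give type $e$ to the variables with $d_i=1$. Give type $f$ to the others, and multiply their functions $F_i$ by $\lambda$. This changes the required tolerance only by a constant factor. The resulting matrix is a sum of bounded multiples of the blocks just listed and of diagonal terms. Lemma 6 completes the proof. ∎

## 6 Lower Bound for Anonymous Dynamics

We prove Theorem 4. We build a network in which equilibrium requires each output to be the parity of two others, as in [ST18]. After few rounds an output depends only on its neighborhood. Comparing two coupled copies of the network, as in the study of recursive tree processes [AB05], shows that such outputs often violate the parity relation.

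**Lemma 9.** *Give the vertices of a binary tree i.i.d. labels, each containing a uniform sign $s$. Let $X$, $X_1$, $X_2$ be the values of one $\pm1$-valued function, applied to the labelled depth-$t$ subtrees at the root and at its two children. Then $\mathbf P[X\ne s_{\mathrm{root}}X_1X_2]\ge1/16$.*

*Proof.* Let $\beta$ be this probability. Resample each label independently with probability $r$, and let $X'$ be the new value of $X$. The function $\chi(r)=\mathbf E[XX']$ is a polynomial with $\chi(0)=1$.

The root label and the two subtrees are independent. So the correlation between $s_{\mathrm{root}}X_1X_2$ and its resampled version is $(1-r)\chi(r)^2$. It follows that
$$|\chi(r)-(1-r)\chi(r)^2|\le4\beta.$$
If $\beta<1/16$, then $\chi(1)<1/4$, so $\chi(r)=1/2$ for some $r$. At that point the left side is at least $1/4$, a contradiction. ∎

*Proof of Theorem 4.* Fix a switch $e$. A *cell* reads two inputs $y,y'$. It has a uniform sign $s$ and an independent number $\zeta$, uniform on $[-\frac12,\frac12]$. It contains three agents $p,q,o$ of type $e$, with target incentives
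$$F_p=y+y'-1,\qquad F_q=y+y'+1,\qquad F_o=s(z_p-z_q+1)+\zeta.$$
We implement the six linear terms by the acyclic gadgets of Lemma 7, each with error at most $1/10$. A cell then has at most $n_0=O(1)$ agents. Fix a constant $\delta\le1/200$ below the tolerances of these gadgets. If $y,y'\in\{\pm1\}$ and all agents of the cell are $\delta$-stable, then $z_o=s\,yy'$.

Take independent cells indexed by $(l,v)$, with $0\le l\le2T$ and $v\in\{0,1\}^T$. For $l<2T$, the cell $(l,v)$ reads the values $z_o$ of two *children*. These are $(l+1,v)$ and $(l+1,v')$, where $v'$ is $v$ with coordinate $l\bmod T$ flipped. In the last layer the input terms are omitted. For $l<T$, the descendants of $(l,v)$ up to depth $T$ form a binary tree and avoid the last layer.

Convert this typed network into an instance by Lemma 5, with a constant $W$ and a constant $\varepsilon<1/16$ such that $4W\sqrt\varepsilon\le\delta$. It has $2^{O(T)}$ agents.

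Fix the shared seed and a round $t<T$, and decode $x(t)$ into $z$. Let the label of a cell consist of $s$, $\zeta$, and all randomness used for its agents' choices and meetings. Information crosses at most one edge per round, and all agents use the same rule. Hence Lemma 9 applies to the signs of $z_o$ in any cell with $l<T$ and in its two children. Here we count 0 as positive.

The network is acyclic, so the strategies of the friends of an output agent are independent of her $\zeta$. Therefore $\mathbf P[|F_o(z)|\le\delta]\le2\delta$.

Suppose that $|F_o(z)|>\delta$ in both children, and that all agents of the three cells have gap at most $\varepsilon$. By Lemma 5, both inputs equal $\pm1$ and all agents of the parent are $\delta$-stable. The parity relation then holds. Lemma 9 and Markov's inequality give
$$\frac1{16}\le4\delta+\frac1\varepsilon\,\mathbf E\Big[\sum_{i\text{ in the three cells}}\mathrm{gap}_i(x(t))\Big].$$
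The expectation is thus at least $\varepsilon/25$.

At least a third of the cells have $l<T$, and each cell belongs to at most three of these triples. Hence $\mathbf E[\mathrm{Gap}(x(t))]\ge\varepsilon_0:=\varepsilon/(225n_0)$. Average over $t$ and over the shared seed. Some choice of the signs $s$ and the numbers $\zeta$ then gives a fixed instance with the required bound. ∎

*Remark 1.* The proof is unchanged if a meeting reveals the friend's entire history. It does use the fact that information travels in one direction. We do not know whether an unconditional analogue holds for mutual instances.

## A Distance-Based Costs

*Proof of Proposition 1.* The matrix is symmetric, hence potential. For $e=(a,a')$ we have $M(e,e)=2(h(|a-a'|)-h(0))>0$, so it is nondegenerate.

For $a<b<d$,
$$M((a,b),(a,d))=h(d-a)-h(d-b)+h(b-a)-h(0)>0,$$
and likewise $M((b,d),(a,d))>0$. In an order that witnesses supermodularity, two switches with $M>0$ are both upward or both downward. So every switch $(a,b)$ with $a<b$ has the same direction as $(1,k)$. The order is therefore the usual one or its reverse.

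For the usual order, $M(e,f)$ with $e,f$ upward is a sum of terms
$$M((a,a+1),(b,b+1))=h(|r+1|)+h(|r-1|)-2h(|r|),\qquad r=b-a.$$
The term with $r=0$ is positive. The others are all nonnegative exactly when $h$ is convex. ∎
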